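# Global numerical solution of nonlinear N-person differential games with regular Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differential games with nonlinear $C^r$ data ($r\ge2$), compact convex control sets and regular Hamiltonians. We give an algorithm which finds an open-loop $\varepsilon$-Nash solution or proves that no Nash solution exists. It uses $O(\varepsilon^{-q(m+m_*)/r})$ forward-backward sweeps. Here $m$ is the total number of controls and $m_*$ is the largest number held by one player. The integer $q$ depends on the horizon and on bounds for the data, but not on the state dimension or on $\varepsilon$. For $N\ge2$ and given $q$ the exponent is optimal. The result extends to Stackelberg games with several leaders and terminal costs, if the followers' boundary value problem is uniformly well posed and its solution is counted as part of a sweep.

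## 1. Introduction

Let $N$ players steer a state $x(t)\in R^n$ according to

$$\dot x=f(x,u,t),\qquad x(0)=x_0,\qquad u=(u_1,\dots,u_N).\tag{1}$$

An admissible control of player $i$ is a measurable function with values in a compact convex set $\Omega_i\subset R^{m_i}$. His cost is

$$J_i(u)=\int_0^T L_i(x,u,t)\,dt+K_i(x(T)).\tag{2}$$

Put $m=\sum m_i$ and $m_*=\max m_i$, and write $u_{-i}$ for the controls of the other players. An admissible $u$ is an open-loop *$\varepsilon$-Nash solution* if

$$J_i(u)\le J_i(v,u_{-i})+\varepsilon\quad\text{for all } i\text{ and all admissible }v.\tag{3}$$

For $\varepsilon=0$ it is a *Nash solution* [16].

In a Stackelberg game [15], players $1,\dots,N_1$ are followers. They answer the controls $v$ of the remaining players, the leaders, by a Nash solution $Rv$, which is assumed unique. The pair $(Rv,v)$ is an *$\varepsilon$-Stackelberg solution* if $v$ is an $\varepsilon$-Nash solution for the costs $J_j(Rv,v)$, $j>N_1$.

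Holt and Mukundan [6] seek Nash solutions by repeating a *sweep*: the state is integrated forward, the co-states backward, and the static game of the Hamiltonians is solved at each instant. Tołwiński [17] showed that this procedure can cycle, and safeguarded it by gradient steps for the residual of the necessary conditions. For nonlinear games he proved that the gradient of the residual tends to zero. His main theorem concerns linear dynamics with a convexity assumption. There the iterates converge, and the limit either satisfies the necessary conditions or shows that no Nash solution exists. He extended both results to Stackelberg games without terminal costs. He gives no rate, and the limit need not satisfy (3).

Among later methods, the Newton-type and first-order methods of [3, 4] converge locally. Outland and Arya [13] obtain global convergence to a local equilibrium of discretized games in which each player has separate dynamics. Complete searches for global equilibria exist for finite-dimensional games [5, 10]. For one player, Houska and Chachuat [7, 8] give a complete search in function space, over subspaces whose dimension grows with the accuracy. We know of no bound polynomial in $1/\varepsilon$ for finding or excluding solutions of (3) in nonconvex differential games.

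Section 3 gives such a bound, uniformly in $n$. We assume $C^r$ data and *regular* Hamiltonians. This means that each Hamiltonian is strongly convex in its player's control, and that their static game has a unique equilibrium which is Lipschitz in the state and co-states. The dynamics may be nonlinear, the costs $J_i$ nonconvex and the horizon arbitrary.

- A modified sweep converges geometrically from every start and reduces the necessary conditions exactly to $qm$ equations (Theorem 1).
- With $O(\varepsilon^{-q(m+m_*)/r})$ sweeps one finds a solution of (3) or proves that there is no Nash solution (Theorem 2).
- The same holds for the leaders of a Stackelberg game with a uniformly well-posed followers' problem (Theorem 3).
- For $N\ge2$ the exponent is optimal, even among randomized methods. Without the assumption on the static equilibrium, no polynomial bound uniform in $n$ holds in general (Theorem 4).

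The reduction is of Lyapunov–Schmidt type [1, 2]. Its closest numerical relative is the interval division method of [14], where the number of unknowns grows with $n$. Local averages serve as determining quantities in [9]. Variations on short intervals, as in Lemma 2, are familiar from [11], and lower bounds by hidden perturbations are classical [12].

## 2. Necessary conditions for open-loop equilibria

### (A) Nash solutions

Let $H_i=L_i+p_i'f$, the prime denoting transposition. A control $u$ determines $z[u]=(x,p_1,\dots,p_N)$ through (1) and

$$\dot p_i=-\nabla_xH_i,\qquad p_i(T)=\nabla K_i(x(T)).\tag{4}$$

At a Nash solution, for every $i$ and almost every $t$,

$$u_i(t)\ \text{ minimizes }\ H_i(z[u](t),\,\cdot\,,u_{-i}(t),t)\ \text{ over }\Omega_i.\tag{5}$$

As in [17], a control satisfying (5) is called *desirable*.

### (B) Stackelberg solutions

Let the followers' controls be unconstrained. Suppose that the equations $\nabla_{u_i}H_i=0$, $i\le N_1$, determine them as functions of $v$, $t$ and $\bar x=(x,p)$, where $p=(p_1,\dots,p_{N_1})$. Substitution gives

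$$\dot{\bar x}=\bar f(\bar x,v,t),\qquad x(0)=x_0,\qquad p(T)=g(x(T)),\tag{6}$$

with $g=(\nabla K_1,\dots,\nabla K_{N_1})$. It also turns the running cost of leader $j$ into a function $\bar L_j(\bar x,v,t)$. His Hamiltonian is $\bar H_j=\bar L_j+\bar p_j'\bar f$, where $\bar p_j=(\lambda_j,\gamma_j)$ solves

$$\dot{\bar p}_j=-\nabla_{\bar x}\bar H_j,\qquad \gamma_j(0)=0,\qquad \lambda_j(T)+g_x'\gamma_j(T)=\nabla K_j(x(T)).\tag{7}$$

The leaders' condition is (5) with $\bar H_j$ in place of $H_i$; compare [15].

## 3. Numerical algorithm

A method which solves only the necessary conditions cannot decide whether an equilibrium exists.

**Example.** Let $T=1$, $\Omega_1=\Omega_2=[-1,1]$, $\dot x_i=u_i$, $x(0)=0$ and

$$J_1=\tfrac12\int_0^1u_1^2\,dt-(x_1(1)-x_2(1))^2,\qquad J_2=\tfrac12\int_0^1u_2^2\,dt+(x_1(1)-x_2(1))^2 .$$

The control $u=0$ is desirable. The best response of player 2 is the constant $2x_1(1)/3$. That of player 1 is a constant $\pm1$, whose sign is opposite to that of $x_2(1)$ when $x_2(1)\neq0$. Hence there is no Nash solution.

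We must therefore search both for candidates and for deviations from them. Put $\Omega=\prod\Omega_i$ and $\tilde\Omega=\Omega+\Omega-\Omega$. Let $U=\prod U_i$ and $\tilde U=\prod\tilde U_i$ be the sets of measurable controls with values in $\Omega$ and $\tilde\Omega$. We use Euclidean norms and the induced operator norms. The symbol $\|\cdot\|$ denotes the $L_2$ norm.

Let $\varphi(z,t)$ be the Nash point of the static game with costs $H_i$ on $\Omega$. Define the joint sweep and the sweep of player $i$ by

$$S(u)(t)=\varphi(z[u](t),t),\qquad S_i(u)(t)=\arg\min_{v\in\Omega_i}H_i(z[u](t),v,u_{-i}(t),t).$$

Here $u\in\tilde U$, and in the second formula $u_{-i}$ is admissible. The desirable controls are the fixed points of $S$.

Divide $[0,T]$ into $q$ cells of length $h=T/q$. Let $P$ be the orthogonal projection which replaces a function by its average on each cell. The sets $A=PU$ and $A_i=PU_i$ are compact and convex, and lie in spaces of dimensions $qm$ and $qm_i$. Our modification of the sweep is to overwrite its cell averages:

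$$\Phi_a(u)=a+(I-P)S(u),\qquad \Phi^i_{b,y}(v)=b+(I-P)S_i(v,y_{-i}),\qquad a\in A,\ b\in A_i .$$

Fix an order $k$ with $1\le k\le r$, and define the Taylor polynomial

$$J_i^u(v)=\sum_{j<k}\frac1{j!}\,\frac{d^j}{d\tau^j}J_i(u+\tau(v-u))\Big|_{\tau=0}.$$

It is determined by the derivatives of the data along the single trajectory of $u$. Obtaining them is counted as one sweep.

The integer $q$, the set $W$ and the constants $C_1,C_2,C_3$ in the algorithm are specified below in terms of bounds for the data.

### Algorithm

*Step 1.* Put $\delta=(\varepsilon/(2C_3))^{1/k}$. Choose $\delta$-nets in $A$ and $A_i$ with $O(\delta^{-qm})$ and $O(\delta^{-qm_i})$ points. List each net so that every point after the first is within $2\delta$ of an earlier point, called its predecessor. This is possible because the sets are connected.

*Step 2.* Take the next point $a$ of the net in $A$. If none remains, stop and report that there is no Nash solution.

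*Step 3.* Iterate $u\leftarrow\Phi_a(u)$ until $\|\Phi_a(u)-u\|\le\delta$. Start from the result for the predecessor of $a$, or from $a$ if it is the first point. Put $\hat u=S(u)$.

*Step 4.* For each $i$ and each $b$ in the net in $A_i$, iterate $v\leftarrow\Phi^i_{b,\hat u}(v)$ with the same starting and stopping rules. Put $w^{i,b}=(S_i(v,\hat u_{-i}),\hat u_{-i})$.

*Step 5.* Compute the Taylor polynomials at $\hat u$ and at all $w^{i,b}$.

*Step 6.* Look for $y\in W$ with $\|y-\hat u\|_\infty\le C_1\delta$ such that

$$J_i^{\hat u}(y)\le J_i^{w}(v,y_{-i})+C_3\delta^k\tag{8}$$

for all $i$, all $w=w^{i,b}$ and all $v\in U_i$ with $\|v-w_i\|_\infty\le C_2\delta$. If there is one, stop and return it. Otherwise go to Step 2.

Step 6 uses no further sweeps. For $k=1$ it is a comparison of known numbers, and one may take $y=\hat u$. For $k=2$ the terms in $v$ and $y$ separate, so (8) is a finite system of linear inequalities in $y$.

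We make the following hypotheses. The modulus $\omega$ is concave and increasing, with $\omega(0+)=0$ and $\omega(s)\ge s$.

**(H1)** The trajectories of all $u\in\tilde U$ stay in a compact convex set $X$. Near $X\times\tilde\Omega\times[0,T]$ the functions $f,L_i,K_i$ and their derivatives in $(x,u)$ up to order $r\ge2$ are continuous. On that set they are bounded by $M$, and the first and second derivatives of $f$ and $L_i$ have modulus of continuity $\omega$ in $(x,u,t)$.

By Gronwall's inequality, $z[u]$ takes values in $Z=\{z: x\in X,\ |p_i|\le M(1+T)e^{MT}\}$.

**(H2)** There is $\mu>0$ such that, for $z\in Z$ and $t\in[0,T]$:

(a) $H_i$ is $\mu$-strongly convex in $u_i$ on $\Omega$;

(b) the static Nash point is unique, and $\mu|\varphi(z_1,t_1)-\varphi(z_2,t_2)|\le|z_1-z_2|+\omega(|t_1-t_2|)$.

By compactness, (H1) holds for all $C^r$ data with $f$ of linear growth in $x$. Its bounds can be uniform in $n$. An example is $f=\sin(Dx)+Bu$, with the sine taken componentwise and $|x_0|,|D|,|B|\le1$. Hypothesis (H2) holds, for instance, if $f$ is affine in $u$ and $(\nabla_{u_i}L_i)_i$ is uniformly strongly monotone in $u$. This requires no convexity in $x$.

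We call $N,m_i,\Omega,T,r,M,\omega,\mu$ the *parameters*. Constants $C$ depend only on them, and **not on $n$**. Constants in $O(\cdot)$ may also depend on $q$.

The functions $z[u]$ are uniformly Lipschitz in $t$. By strong convexity, the minimizer defining $S_i$ is Lipschitz in $(z,u_{-i})$ and has modulus $C\omega$ in $t$. In particular,

$$\begin{aligned}\|S(u)-S(v)\|_\infty&\le C\|z[u]-z[v]\|_\infty,\\ \|S_i(u)-S_i(v)\|_\infty&\le C\big(\|z[u]-z[v]\|_\infty+\|u_{-i}-v_{-i}\|_\infty\big).\end{aligned}\tag{9}$$

Choose $\ell$ so that every $S(u)$ has modulus $\ell\omega$, and let $W$ be the set of admissible controls with this modulus. It is convex and compact in the uniform norm. Choose $\ell_1\ge\ell$ so that every $S_i(v,y_{-i})$ with $y\in W$ has modulus $\ell_1\omega$. Both numbers depend only on the parameters.

Let $V_i$ consist of the controls in $\tilde U_i$ with modulus $\ell_1\omega$ on each cell, and put $V=\prod V_i$. This set is convex, is closed in $L_2$ and contains $W$. We call $q$ *sufficient* if

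$$\|S(u)-S(v)\|\le\tfrac12\|u-v\|,\qquad \|S_i(u_i,y_{-i})-S_i(v_i,y_{-i})\|\le\tfrac12\|u_i-v_i\|\tag{10}$$

for all $i$, all $y\in W$ and all $u,v\in V$ with $Pu=Pv$.

**LEMMA 1.** *Assume (H1) and (H2). Let $u,v\in\tilde U$, $e=v-u$ and $u_\tau=u+\tau e$ for $0\le\tau\le1$. Then*

$$\|z[u]-z[v]\|_\infty\le C\|e\|_1,\tag{11}$$

$$\frac{d}{d\tau}J_i(u_\tau)=\int_0^T\partial_uH_i(z[u_\tau],u_\tau,t)\,e\,dt,\qquad |J_i(v)-J_i^u(v)|\le C\|e\|_\infty^k.\tag{12}$$

*If also $u,v\in V$ and $Pe=0$, then*

$$\|z[u]-z[v]\|_\infty\le C\big(\omega(\omega(h))+\sqrt h\,\big)\|e\|.\tag{13}$$

*Proof.* The derivatives $\xi=\partial_\tau x$ and $\pi_i=\partial_\tau p_i$ satisfy

$$\dot\xi=f_x\xi+f_ue,\qquad \xi(0)=0,$$
$$\dot\pi_i=-f_x'\pi_i-H_{i,xx}\xi-H_{i,xu}e,\qquad \pi_i(T)=K_{i,xx}\xi(T).$$

Gronwall's inequality, applied to the integral form of these equations, gives

$$\|\partial_\tau z[u_\tau]\|_\infty\le C\max_B\sup_t\Big|\int_0^tB(s)e(s)\,ds\Big|.\tag{14}$$

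Here $B$ ranges over $f_u$ and the $H_{i,xu}$, evaluated along $(z[u_\tau],u_\tau)$. Since $|B|\le C$, integration in $\tau$ proves (11).

Under the assumptions of (13), $u_\tau\in V$. Thus $B$ oscillates by at most $C\omega(\omega(h))$ on each cell. Since $e$ has zero mean on each cell, the complete cells contribute at most $C\omega(\omega(h))\|e\|_1$ to the integral in (14). The last, incomplete cell contributes at most $C\sqrt h\|e\|$. This proves (13).

The first formula in (12) follows by integrating $\frac d{dt}(p_i'\xi)=-L_{i,x}\xi+p_i'f_ue$. By induction on $j\le r$, the function $\partial_\tau^jx$ solves the variational equation with a forcing term bounded by $C\|e\|_\infty^j$. Hence $\partial_\tau^jx$ and $d^jJ_i(u_\tau)/d\tau^j$ have bounds of the same form. Taylor's theorem gives the second formula. ∎

**LEMMA 2.** *Assume (H1) and (H2). For $y\in U$, every best response $v$ to $y_{-i}$ satisfies $v=S_i(v,y_{-i})$. For $y\in W$ a best response exists. Every Nash solution is a fixed point of $S$ and so belongs to $W$.*

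*Proof.* Let $v\in U_i$ minimize $J_i(\cdot,y_{-i})$ to within $\eta\ge0$, and put $\hat v=S_i(v,y_{-i})$. For an interval $E$, let $e=\hat v-v$ on $E$ and $e=0$ elsewhere. Integrate the first formula of (12) in $\tau$, with $z$ frozen at its value for $\tau=0$. By (11), freezing causes an error of at most $C\|e\|_1^2\le C|E|\,\|e\|^2$. Strong convexity then gives

$$-\eta\le J_i(v+e,y_{-i})-J_i(v,y_{-i})\le-\big(\mu/2-C|E|\big)\|e\|^2 .$$

Summing over a partition into intervals of length at most $\mu/(4C)$, we get $\|v-\hat v\|^2\le C\eta$.

Taking $\eta=0$ proves the first assertion, and the third follows by (H2)(b). If $y\in W$, the functions $\hat v$ are bounded and equicontinuous. A minimizing sequence therefore has a subsequence converging in $L_2$. Its limit is a best response, since $J_i$ is continuous in $L_2$ by (12). ∎

**THEOREM 1.** *Assume (H1) and (H2). There is $q_0$, depending only on the parameters, such that every $q\ge q_0$ is sufficient.*

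*Let $q$ be sufficient. Then each $\Phi_a$ has a unique fixed point $u(a)\in\tilde U$. For every $u\in\tilde U$, the iterates $u^0=u$, $u^{j+1}=\Phi_a(u^j)$ satisfy*

$$\|u^j-u(a)\|\le C2^{-j}\|u-u(a)\|.\tag{15}$$

*Moreover,*

$$\|u-u(a)\|\le C\|\Phi_a(u)-u\|,\qquad \|u(a)-u(\tilde a)\|\le C\|a-\tilde a\|.\tag{16}$$

*The same statements hold for the maps $\Phi^i_{b,y}$ on $\tilde U_i$, for each fixed $y\in W$. The desirable controls are exactly the $u(a)$ with $a=PS(u(a))$, and at least one exists.*

*Proof.* Inequalities (9) and (13) give (10) when $h$ is small enough.

The map $\Phi_a$ sends $\tilde U$ into the closed set $V(a)=\{u\in V:Pu=a\}$. By (10) and $\|I-P\|\le1$, it is a contraction of $V(a)$ with ratio $1/2$. By (9) and (11), it is Lipschitz on all of $\tilde U$. This gives the unique fixed point and (15). Also,

$$\|u-u(a)\|\le\|u-u^1\|+2\|u^2-u^1\|\le C\|u^1-u\|.$$

This is the first inequality of (16). The second follows on taking $u=u(\tilde a)$, for which $\Phi_a(u)-u=a-\tilde a$. The argument for $\Phi^i_{b,y}$ is identical.

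If $u=S(u)$, then $u=u(a)$ with $a=Pu=PS(u)$. Conversely, $a=PS(u(a))$ gives $u(a)=S(u(a))$. The map $a\mapsto PS(u(a))$ is continuous from $A$ to $A$, so Brouwer's theorem supplies a solution. ∎

**THEOREM 2.** *Assume (H1) and (H2). Let $q$ be sufficient, $1\le k\le r$ and $0<\varepsilon<1$. For suitable $C_1,C_2,C_3$, depending only on the parameters, the algorithm stops after*

$$O\big(\varepsilon^{-q(m+m_*)/k}\big)\tag{17}$$

*sweeps, uniformly in $n$. It returns an $\varepsilon$-Nash solution or correctly reports that no Nash solution exists.*

*Suppose it is run for $\varepsilon=1/2,1/4,\dots$. If there is no Nash solution, this is reported after finitely many runs. Otherwise the outputs approach the set of Nash solutions in the uniform norm.*

*Proof.* We first show that every equilibrium is close to a candidate. Let $u^*$ be a Nash solution and $a$ a net point with $\|a-Pu^*\|\le\delta$. By Lemma 2, $\Phi_a(u^*)-u^*=a-Pu^*$. By (16), both $u^*$ and the control $u$ of Step 3 are within $C\delta$ of $u(a)$. Thus (9) and (11) give

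$$\|\hat u-u^*\|_\infty=\|S(u)-S(u^*)\|_\infty\le C_1\delta.\tag{18}$$

This fixes $C_1$.

Next we show that Step 4 locates the best responses to every control near the candidate. Let $\hat u$ be any candidate and let $y\in W$ satisfy $\|y-\hat u\|_\infty\le C_1\delta$. By Lemma 2 there is a best response $v^*=S_i(v^*,y_{-i})$. Choose a net point $b$ with $\|b-Pv^*\|\le\delta$. Then

$$\Phi^i_{b,\hat u}(v^*)-v^*=b-Pv^*+(I-P)\big(S_i(v^*,\hat u_{-i})-S_i(v^*,y_{-i})\big)$$

has norm at most $C\delta$, by (9) and (11). By (16), the control $v$ of Step 4 satisfies $\|v-v^*\|\le C\delta$. Another use of (9) and (11) gives

$$\|w^{i,b}_i-v^*\|_\infty=\|S_i(v,\hat u_{-i})-S_i(v^*,y_{-i})\|_\infty\le C_2\delta.\tag{19}$$

This fixes $C_2$. By (12), we can now choose $C_3\ge1$ so that the errors of the two Taylor polynomials in (8) always sum to at most $C_3\delta^k$.

If a Nash solution $u^*$ exists, then by (18) the control $y=u^*$ passes Step 6 for some $a$. Hence a report of nonexistence is correct. If $y$ passes Step 6, then by (19) we may put $v=v^*$ in (8). This yields

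$$J_i(y)\le J_i(v^*,y_{-i})+2C_3\delta^k=\min_{v\in U_i}J_i(v,y_{-i})+\varepsilon$$

for every $i$, so $y$ is an $\varepsilon$-Nash solution.

By (15), the first point of a net takes $O(1+\log(1/\delta))$ iterations. At every later point, (16) shows that the iteration starts within $C\delta$ of its limit, so $O(1)$ iterations suffice. The total is $O(\delta^{-qm}\sum_i\delta^{-qm_i})$, which is (17).

Finally, the outputs lie in the compact set $W$. If there are infinitely many, continuity of the $J_i$ shows that each accumulation point is a Nash solution. Since reports of nonexistence are correct, both remaining assertions follow. ∎

In [17] only solutions with values in the interior of $\Omega$ are sought. For that purpose (H2)(b) can be weakened. It is enough that $\varphi$ take values in $\Omega$, satisfy the stated inequality and agree with every interior static Nash point. The proof of (17) is unchanged, and a negative report then excludes interior solutions. This covers linear-quadratic games satisfying (H2)(a) whose equations $\nabla_{u_i}H_i=0$ are nonsingular: take for $\varphi$ the projection of their solution onto $\Omega$.

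We turn to Stackelberg games. In (H3) and Theorem 3, the symbols $\Omega,U,m,m_*$ refer to the leaders alone. A *leaders' sweep* is a sweep in which $z[v]=(\bar x,(\bar p_j)_j)$ is obtained by solving (6) and then the linear problems (7).

**(H3)** For each $v\in\tilde U$, problem (6) has exactly one solution, and for admissible $v$ it generates $Rv$. These solutions and the functions $\bar f,\bar L_j,K_j,g$ satisfy (H1), with $g$ treated like $K_j$. Along each of them, every solution $\eta=(\eta_x,\eta_p)$ of

$$\dot\eta=\bar f_{\bar x}\eta+\rho,\qquad \eta_x(0)=\rho_0,\qquad \eta_p(T)=g_x\eta_x(T)+\rho_1\tag{20}$$

satisfies $\|\eta\|_\infty\le M(\|\rho\|_1+|\rho_0|+|\rho_1|)$. The Hamiltonians $\bar H_j$ satisfy (H2) for $\bar x\in X$ and $|\bar p_j|\le M^2(1+T)$.

If the followers' game is linear-quadratic, the estimate for (20) follows, with some $M$, from unique solvability of (6).

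**THEOREM 3.** *Under (H3), Theorems 1 and 2 hold for the leaders' game, with leaders' sweeps. In particular, $O(\varepsilon^{-q(m+m_*)/r})$ such sweeps suffice to find an $\varepsilon$-Stackelberg solution or to prove that no Stackelberg solution exists. The terminal costs need not vanish.*

*Proof.* The preceding proofs use the differential equations only through Lemma 1 and the bounds on $z$ and $\dot z$. We verify these facts.

The estimate in (H3) gives uniqueness for (20). It therefore gives existence too, since the number of boundary conditions equals the dimension. Consider also the adjoint problem for $\pi=(\lambda,\gamma)$:

$$\dot\pi=-\bar f_{\bar x}'\pi+\sigma,\qquad\gamma(0)=\sigma_0,\qquad\lambda(T)+g_x'\gamma(T)=\sigma_1.\tag{21}$$

If $\eta$ solves (20) with $\rho_0=0$ and $\rho_1=0$, integration of $\frac d{dt}(\pi'\eta)$ gives

$$\int_0^T\pi'\rho\,dt=\sigma_1'\eta_x(T)-\sigma_0'\eta_p(0)-\int_0^T\sigma'\eta\,dt.\tag{22}$$

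Since $\rho\in L_1$ is arbitrary, $\|\pi\|_\infty\le M(\|\sigma\|_1+|\sigma_0|+|\sigma_1|)$. Hence (7) is uniquely solvable and $|\bar p_j|\le M^2(1+T)$. The equations then give $|\dot z|\le C$.

Apply the estimate for (20) to $\eta(t)-\int_0^t\rho$. This gives

$$\|\eta\|_\infty\le C\Big(\sup_t\Big|\int_0^t\rho\,\Big|+|\rho_0|+|\rho_1|\Big).\tag{23}$$

The analogous estimate for (21) follows in the same way.

By uniqueness and the implicit function theorem, the solution of (6) for $v+\tau e$ is of class $C^r$ in $\tau$, and that of (7) is of class $C^1$. The derivative $\xi=\partial_\tau\bar x$ solves (20) with $\rho=\bar f_ve$ and zero boundary data. The derivative $\partial_\tau\bar p_j$ solves (21) with

$$\sigma=-\bar H_{j,\bar x\bar x}\xi-\bar H_{j,\bar xv}e,\qquad\sigma_0=0,\qquad|\sigma_1|\le C\|\xi\|_\infty.$$

Thus (23) and its analogue give (14), and (11) and (13) follow as before. Identity (22), with $\pi=\bar p_j$ and $\eta=\xi$, gives the first formula of (12). By induction, the derivative of $\bar x$ of any order $l\le r$ solves (20) with data bounded by $C\|e\|_\infty^l$. This gives the second formula. ∎

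It remains to show that (17) with $k=r$ cannot be improved. We allow any method, possibly randomized, which knows the whole game except the terminal costs. It learns these by *evaluations* of the $K_i$ and all their derivatives at points of its choice. A sweep contains one evaluation. The method is *correct* on a game if, with probability at least $2/3$, it returns an $\varepsilon$-Nash solution or truthfully reports that there is no Nash solution.

**THEOREM 4.** *Let $r\ge2$.*

*(a) Given $N\ge2$, $m_1,\dots,m_N$ and $q$, the remaining parameters and $c_0>0$ can be chosen so that the following holds for all small $\varepsilon$. Any method correct on all games which satisfy (H1) and (H2), and for which $q$ is sufficient, needs at least $c_0\varepsilon^{-q(m+m_*)/r}$ evaluations in the worst case.*

*(b) For $N=4$, $m_i=1$, suitable parameters and all small $\varepsilon$, any method correct on all games satisfying (H1) and (H2)(a), in all state dimensions, needs at least $\frac13\,2^{\lfloor\varepsilon^{-1/(2r)}\rfloor}$ evaluations in the worst case.*

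*Proof of (a).* We construct games in which every candidate has its own hidden profitable deviation. Number the players so that $m_1=m_*$. Put $d=qm$, $d_i=qm_i$, $T=q$ and $\Omega_i=[-1,1]^{m_i}$. Choose a smooth $\psi$ with compact support in $(0,1)$ such that

$$0\le\psi\le2,\qquad\int_0^1\psi^2=1,\qquad\int_0^1(\psi-1)^2\le\tfrac1{36}.$$

The formula $E_i(a_1,\dots,a_q)=\sum_ja_j\psi(t-j+1)$ defines an isometry of $R^{d_i}$ into the $L_2$ space of player $i$. Choose a linear isometry $\Psi$ of $R^{d_1}$ into the $L_2$ space of player 2, whose range consists of smooth functions orthogonal to the range of $E_2$. Fix $0<\kappa\le1$ with $\kappa\|\Psi\xi\|_\infty\le1/2$ for $|\xi|\le\sqrt{d_1}$.

Take $x=(\xi_1,\dots,\xi_N,\zeta)$, $x(0)=0$ and $\dot x=B(t)u$. The smooth matrix $B$ is chosen so that at time $T$

$$\xi_i=E_i^*u_i,\qquad\zeta=\Psi^*u_2.$$

The vector $s=(\xi_2,\dots,\xi_N,\zeta)\in R^d$ does not depend on $u_1$. Let $L_i=\frac12|u_i|^2$ and

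$$K_1=-\tfrac12|\xi_1|^2-\theta(\xi_1,s),\qquad K_2=-\tfrac12|\xi_2|^2-\kappa\zeta'\xi_1+\tfrac12\kappa^2|\xi_1|^2,$$

with $K_i=-\frac12|\xi_i|^2$ for $i\ge3$. Then

$$J_1=\tfrac12\|u_1-E_1\xi_1\|^2-\theta(\xi_1,s),\qquad J_2=\tfrac12\|u_2-E_2\xi_2-\kappa\Psi\xi_1\|^2,$$

and $J_i=\frac12\|u_i-E_i\xi_i\|^2$ for $i\ge3$.

To define $\theta$, take smooth functions $\chi,\beta$ with values in $[0,1]$. Let $\chi=1$ on $[-\frac12,\frac12]^d$, with support in $(-1,1)^d$. Let $\beta(0)=1$, with support in $(-\frac12,\frac12)^{d_1}$. Put $\delta=C_4\varepsilon^{1/r}$. Denote the blocks of $c\in\delta\mathbb Z^d$ by $\xi_2(c),\dots,\xi_N(c),\zeta(c)$, and set

$$\Lambda_c=\{b\in\delta\mathbb Z^{d_1}:\ |b|_\infty\le\tfrac12,\ |\kappa b-\zeta(c)|\ge\kappa/8\}.$$

For small $\delta$, each $\Lambda_c$ has at least $\nu$ points, where $\nu$ is a fixed positive multiple of $\delta^{-d_1}$. Choose $b_c\in\Lambda_c$ and put

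$$\theta=2\varepsilon\sum_c\theta_{c,b_c},\qquad \theta_{c,b}(\xi_1,s)=\chi\Big(\frac{s-c}\delta\Big)\beta\Big(\frac{\xi_1-b}\delta\Big).$$

Call this game $G$. Let $G_c$ be the game obtained by deleting the term with index $c$.

*The games belong to the class.* Each point lies in the supports of at most $2^d$ functions $\theta_{c,b}$. For a large fixed $C_4$ and small $\varepsilon$, all derivatives of $\theta$ up to order $r$ are therefore bounded by $1/6$. Hence (H1) and (H2) hold with fixed parameters.

The sweep $S(u)$ is the pointwise projection onto $\Omega$ of

$$\big(E_1(\xi_1+\nabla_{\xi_1}\theta),\ E_2\xi_2+\kappa\Psi\xi_1,\ E_3\xi_3,\dots,E_N\xi_N\big),$$

and the $S_i$ are its components. A change $e$ of the control with $Pe=0$ changes $(\xi_1,\dots,\xi_N)$ by at most $\|e\|/6$, and $x(T)$ by at most $\|e\|$. It therefore changes $S$ by at most $(2+\kappa)\|e\|/6\le\|e\|/2$. So $q$ is sufficient.

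*The game $G$ has no $\varepsilon$-Nash solution.* Player 2 can always obtain cost zero with $u_2=\kappa\Psi\xi_1$. At an $\varepsilon$-Nash solution we would thus have $|\zeta-\kappa\xi_1|\le\sqrt{2\varepsilon}$. If some $\theta_{c,b_c}$ were nonzero there, it would follow that $|\kappa b_c-\zeta(c)|=O(\delta)$. For small $\varepsilon$ this contradicts $b_c\in\Lambda_c$. Hence $\theta=0$ and $J_1\ge0$. Now choose $c$ with $|s-c|_\infty\le\delta/2$. The admissible deviation $u_1=E_1b_c$ gives $J_1\le-2\varepsilon$, a contradiction.

*Many games $G_c$ have a Nash solution.* Call $c$ central if $|\xi_i(c)|_\infty\le1/4$ for $i\ge2$ and $|\zeta(c)|_\infty\le\kappa/2$. The number $\nu_1$ of central points is at least a positive multiple of $\delta^{-d}$. For central $c$ put

$$u_1=E_1\zeta(c)/\kappa,\qquad u_2=E_2\xi_2(c)+\Psi\zeta(c),\qquad u_i=E_i\xi_i(c)\quad(i\ge3).$$

These controls are admissible and give $s=c$. In $G_c$ the function $\theta(\cdot,c)$ vanishes identically. Every player has cost zero and no deviation gives a negative cost, so this is a Nash solution.

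*Counting evaluations.* A correct method reports nonexistence with probability at least $2/3$ on $G$, and at most $1/3$ on $G_c$ for central $c$. The two runs agree until an evaluation falls in the support of $\theta_{c,b_c}$. On $G$ this must therefore happen with probability at least $1/3$.

Choose the $b_c$ independently and uniformly in $\Lambda_c$. Say that an evaluation *tests* $(c,b)$ if it falls in the support of $\theta_{c,b}$. Fix a central $c$, all other choices $b_{\tilde c}$, and the random choices of the method. Until $(c,b_c)$ is tested, the run coincides with the run on $G_c$, which does not depend on $b_c$. Hence the first $\lfloor\nu/6\rfloor$ tests with index $c$ include $(c,b_c)$ with probability at most $1/6$.

It follows that, with probability at least $1/6$, more than $\nu/6$ tests have index $c$. Each evaluation makes at most $2^d$ tests. Summing over the central points, the expected number of evaluations is at least $2^{-d}\nu_1\nu/36\ge c_0\varepsilon^{-(d+d_1)/r}$. This proves (a).

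*Proof of (b).* Let $T=1$, $\Omega_i=[-1,1]$ and now $\nu=\lfloor\varepsilon^{-1/(2r)}\rfloor$. Starting from zero, let

$$\dot s_j=\nu^{-1}\psi(\nu t-j+1)\,u_1\quad(j=1,\dots,\nu),\qquad\dot\xi_3=u_3,\qquad\dot\xi_4=u_4.$$

Take $L_1=L_2=\frac12(u_1-u_2)^2$, $L_3=\frac12u_3^2$ and $L_4=\frac12(u_4-u_3)^2$. The only terminal cost is

$$K_3=-\tfrac12\xi_3^2-\theta(s)(\xi_3-\xi_4)^2.$$

Suppose first that $\theta\equiv2\varepsilon$. At an $\varepsilon$-Nash solution, the condition for player 4 gives $(\xi_3-\xi_4)^2\le2\varepsilon$, so $J_3\ge-4\varepsilon^2$. One of the deviations $u_3\equiv\pm1$ gives $J_3\le-2\varepsilon$. Thus no $\varepsilon$-Nash solution exists for $\varepsilon<1/4$.

The $2^\nu$ controls $u_1$ which equal $1$ or $-1$ on each interval $((j-1)/\nu,j/\nu)$ lead to points $s(1)$ at mutual distances at least $2\nu^{-2}\int\psi$. Surround these points by disjoint balls with radii proportional to $\nu^{-2}$. In any one ball, subtract from $\theta$ a scaled radial bump which makes $\theta$ vanish at the centre. Since $\varepsilon\nu^{2r}\le1$, all these games satisfy (H1) and (H2)(a) with fixed parameters.

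Each modified game has a Nash solution: let $u_1=u_2$ be the control leading to the centre, and let $u_3=u_4=0$. As in (a), a correct method run on the unmodified game must visit each ball with probability at least $1/3$. It therefore needs at least $2^\nu/3$ evaluations. ∎

## 4. Conclusion

For regular Hamiltonians, the alternative between convergence and nonexistence that Tołwiński obtained for linear dynamics holds for nonlinear games. It holds for actual equilibria, rather than only for the necessary conditions. For $N\ge2$ and a given sufficient $q$, the worst-case number of sweeps has exact order $\varepsilon^{-q(m+m_*)/r}$, and the upper bound is uniform in the state dimension.

The algorithm needs bounds for the data, and the value of $q_0$ obtained from Gronwall's inequality may be large. We have counted exact sweeps, so the estimates do not cover discretization or the work of solving (6). For $k\ge2$ they also exclude the auxiliary problem in Step 6. For $k=1$ that problem is only a comparison of numbers, and the bound is still polynomial in $1/\varepsilon$.
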